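\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{quotedtheorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\uu}{\mathbf u}
\newcommand{\oo}{\mathbf 0}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Zc}{\mathcal Z}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
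\title{Classification of limit laws for the normalized singular values\\
of products of orthogonally invariant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the squared singular values, divided by their sum, of a product of $N$ independent right orthogonally invariant random matrices. For identically distributed $n\times n$ factors with $n,N\to\infty$, and for rectangular factors that are individually negligible, we find all limit laws and give a necessary and sufficient condition for convergence to each of them. No moment or invertibility assumption is made. Apart from collapse to rank one, the limit laws correspond bijectively to the finite measures on the infinite simplex, the same measures that classify exchangeable coalescents. The critical edge law of Gaussian products corresponds to a point mass at the origin. We also prove a non-asymptotic error bound with universal constants, and we list all limit laws for truncated orthogonal products with an arbitrary profile of dimensions.
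\end{abstract}

\section{Introduction}
\subsection{Model and main results}
Let $A_1,\dots,A_N$ be independent real random matrices, where $A_i$ has size $n_i\times n_{i-1}$. We assume only that each $A_i$ is almost surely nonzero and right orthogonally invariant: $A_iO$ has the law of $A_i$ for every orthogonal $O$. Examples are Gaussian matrices, truncated Haar matrices, and any nonzero matrix multiplied on the right by an independent Haar matrix. Put
\[
 X=A_N\cdots A_1,\qquad \lambda_j=\frac1N\log s_j(X),
\]
where $s_1\ge s_2\ge\cdots$ are the singular values. For truncated Haar factors, Dong~\cite{Dong} showed that the leading Lyapunov exponents $\lambda_j$ become independent and Gaussian when the product is long enough. We ask, for arbitrary factors, which laws can appear at the critical length, where the leading singular values are still comparable.

Let
\[
 \nabla=\Bigl\{x=(x_1,x_2,\dots):\ x_1\ge x_2\ge\cdots\ge0,\ \sum_jx_j\le1\Bigr\}.
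\]
This set is compact in the $\ell^2$ metric, because $x_j\le1/j$. Write $x_0=1-\sum_{j\ge1}x_j$ and $p_r(x)=\sum_{j\ge1}x_j^r$. The functions $p_r$ are continuous for $r\ge2$. Let $\oo$ be the zero sequence, and let $\uu_m\in\nabla$ have $m$ entries equal to $1/m$. For a nonzero matrix $A$ with $n$ columns, define
\[
 x(A)=\Bigl(\frac{s_j(A)^2}{\norm A_{\HS}^2}\Bigr)_{j\ge1}\in\nabla,\qquad
 v(A)=p_2(x(A))-\frac1n\ge0,\qquad
 \widetilde A=\frac{\sqrt n\,A}{\norm A_{\HS}}.
\]
Our main object is $x(X)$. To keep track of the scale, put $Y=\widetilde A_N\cdots\widetilde A_1$ and $y(X)=\norm Y_{\HS}^2/n_0$, so that
\begin{equation}\label{eq:exponents}
 2N\lambda_j=\log\bigl(y(X)x_j(X)\bigr)+\log n_0
 +\sum_{i=1}^N\log\frac{\norm{A_i}_{\HS}^2}{n_{i-1}}.
\end{equation}
We attach to the product a finite measure on $\nabla$ and two numbers:
\begin{equation}\label{eq:parameters}
 \Xi_X=\sum_{i=1}^N\EE\bigl[v(A_i)\,\delta_{x(A_i)}\bigr],\qquad
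 \tau=\sum_{i=1}^N\EE v(A_i),\qquad
 \varepsilon=\max_{i\le N}\EE p_2(x(A_i)).
\end{equation}
The total mass $\tau$ of $\Xi_X$ is the effective length of the product. It is asymptotic to $N/n$ for large square Gaussian factors. We call the factors \emph{negligible} if $\varepsilon\to0$. This forces $n_0,\dots,n_{N-1}\to\infty$, since $n_{i-1}\ge1/\varepsilon$.

The limit laws are described by a transform. Let $\Zc$ be the set of real vectors $z=(z_1,\dots,z_k)$, of any length $k$, with $z_1>-1/4$ and $z_2,\dots,z_k\ge0$. Write $\Delta_j$ for the $j$th leading principal minor. With the convention $0^0=1$, put
\[
 F_z=\prod_{j=1}^k\Delta_j^{z_j},\qquad \deg z=\sum_{j=1}^kjz_j,\qquad
 \zeta_j=z_j+\dots+z_k,\qquad Q(z)=\sum_{j=1}^k\zeta_j(\zeta_j-j).
\]
Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\RR^k$. For $x\in\nabla$, define
\begin{equation}\label{eq:characters}
 W(x)=x_0I_k+\sum_{j\ge1}x_jg_jg_j\T,\qquad
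 \varphi_z(x)=\EE F_z(W(x)),\qquad
 \psi_z(x)=\frac{\varphi_z(x)-1}{p_2(x)},
\end{equation}
with $\psi_z(\oo)=Q(z)$. We will see that $\psi_z$ is continuous on $\nabla$.

\begin{theorem}\label{thm:main}
For every finite Borel measure $\Xi$ on $\nabla$ there is a unique law $\widehat P_\Xi$ of a pair $(y,x)\in(0,\infty)\times\nabla$ such that
\begin{equation}\label{eq:LK}
 \EE\bigl[y^{\deg z}\varphi_z(x)\bigr]=\exp\int_\nabla\psi_z\,d\Xi,\qquad z\in\Zc.
\end{equation}
Let $P_\Xi$ be the law of $x$, and let $P_\infty$ be the point mass at $\uu_1=(1,0,0,\dots)$.
\begin{enumerate}
\item[(a)] Consider a sequence of products with $\varepsilon\to0$. Then $x(X)$ converges in law if and only if either $\Xi_X$ converges weakly to a finite measure $\Xi$, or $\tau\to\infty$. In the first case $(y(X),x(X))\Rightarrow\widehat P_\Xi$. In the second case $x(X)\Rightarrow P_\infty$.
\item[(b)] The laws $P_\Xi$ are pairwise distinct, and they differ from $P_\infty$.
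\item[(c)] Every $\Xi$ occurs in \textup{(a)}, even with identically distributed square factors.
\end{enumerate}
\end{theorem}

The approximation also holds at finite size. Let $d$ be the Wasserstein distance between laws on $\nabla$, that is, the largest difference between the expectations of a function that is $1$-Lipschitz in $\ell^2$.

\begin{theorem}\label{thm:rate}
There are universal constants $c,C>0$ such that every product as above satisfies
\begin{gather}
 d\bigl(x(X),P_{\Xi_X}\bigr)\le C\varepsilon^{1/22},\label{eq:rate}\\
 \EE\bigl[x_1(X)^2\bigr]\le C\Bigl(\tau+\frac1{n_0}\Bigr),\qquad
 \EE\bigl[1-x_1(X)\bigr]\le Ce^{-c\tau}.\label{eq:regimes}
\end{gather}
\end{theorem}

Square Gaussian factors with $N/n\to t$ give $\Xi=t\delta_{\oo}$. Theorem~\ref{thm:main} identifies exactly which products with negligible factors share this limit.

\begin{corollary}[Criterion for universality]\label{cor:universality}
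Suppose that $\varepsilon\to0$ and $\tau\to t\in(0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $x(X)\Rightarrow P_{t\delta_{\oo}}$.
\item[(ii)] The smallest stable rank $\min_i\norm{A_i}_{\HS}^2/s_1(A_i)^2$ tends to infinity in probability.
\item[(iii)] For a deterministic unit vector $\theta$, the variable $\log\norm{Y\theta}^2$ has a Gaussian limit law.
\end{enumerate}
\end{corollary}

The other classes occur in natural models. Section~\ref{sec:extensions} shows that heavy-tailed diagonal matrices separated by Haar rotations produce a Beta family of measures $\Xi$. That section also removes the condition $\varepsilon\to0$ for truncated Haar factors and for large factors with deterministic singular values. Two remarks on the scope of the results follow.

\begin{remark}\label{rem:iid}
Let the factors be identically distributed of size $n\times n$, with a law that may depend on $n$ and $N$. Then $\varepsilon=1/n+\tau/N$. Since \eqref{eq:regimes} holds with no condition on $\varepsilon$, Theorem~\ref{thm:main}(a) is valid whenever $n,N\to\infty$. Using \eqref{eq:rate} for $\tau\le c^{-1}\log N$ and \eqref{eq:regimes} otherwise, we get
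\[
 d\bigl(x(X),P_{\Xi_X}\bigr)\le C\min(n,N)^{-1/23},
\]
uniformly over all laws of the factor. We have not tried to optimize the exponents.
\end{remark}

\begin{remark}
If $\varepsilon,\tau\to0$, then $x(X)\to\oo$, and if $\tau\to\infty$, then $x(X)\to\uu_1$. Tracy--Widom and Gaussian fluctuations in these two regimes live on other scales, and we do not study them here.
\end{remark}

\subsection{Prior Work}
In fixed dimension, the infinitely divisible laws for products of matrices were described by Hunt~\cite{Hunt} on Lie groups, and by Gangolli~\cite{Gangolli} in the orthogonally invariant case. For the global spectrum in large dimension, the corresponding theory belongs to free probability~\cite{BV,CG}. Neither theory describes individual singular values when the dimension and the number of factors grow together.

That double limit is best understood for complex matrices. Akemann, Burda, and Kieburg~\cite{ABK} and Liu, Wang, and Wang~\cite{LWW} found a critical edge process for complex Gaussian products with $N/n\to t$. Ahn~\cite{AhnJacobi} treated truncated unitary factors. The closest result to ours is Ahn's universality theorem~\cite[Theorem~1.4]{Ahn}. It gives the same process for complex right unitarily invariant factors whose squared singular values lie in a fixed interval $[C^{-1},C]$ with probability $1-o(1/n)$. Ahn expected that the lower bound could be removed, and he listed the real case as open. Corollary~\ref{cor:universality} and Section~\ref{sec:complex} replace both bounds by a necessary and sufficient condition, over both fields, for the law at a single time. We know of no earlier description of the remaining limit laws, which are the main subject of this article.

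For real Gaussian factors, the Tracy--Widom regime $N=o(n)$ was recently treated in~\cite{GOE}. In the opposite regime, Hanin and Paouris~\cite{HP} and Dong~\cite{Dong} proved Gaussian approximations for Gaussian and for truncated Haar factors, respectively. They write the logarithmic volume of the image of a fixed $k$-frame as a sum of independent terms, and they compare it with $\log(s_1\cdots s_k)$ by a small-ball estimate. We keep their first step. The error in the second step is at least as large as the fluctuations at the critical length. We therefore recover the law of the whole Gram matrix of the frame, and then let $k\to\infty$.

Several other ideas are borrowed. The matrices $W(x)$, and the recovery of $x$ from their large corners, come from the theory of invariant infinite random matrices~\cite{OV}. Assiotis and Mirsajjadi~\cite{AM} used that theory to study the dynamics of the complex critical process. Diffusion limits for the Gram matrix of finitely many vectors appear in~\cite{LNR}. In physics, $x(X)$ is the spectrum of a monitored quantum state, and its scaling laws are studied in~\cite{DLNZ,GKGDT}.

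Finally, finite measures on $\nabla$ parametrize exchangeable coalescents, by M\"ohle and Sagitov~\cite{MS} and Schweinsberg~\cite{Sch00}. Our statements are modelled on theirs. The Gaussian class plays the role of Kingman's coalescent, and $\EE v(A_i)$ plays the role of the probability that two lineages merge. Theorem~\ref{thm:gains} is the counterpart of the Beta coalescents in~\cite{Sch03}. The proofs do not use coalescent theory.

\subsection{Outline of remainder of the article}
Section~\ref{sec:main} proves Theorem~\ref{thm:main}, Corollary~\ref{cor:universality}, and \eqref{eq:regimes}. We show that the transform is multiplicative, expand it for one factor uniformly in the spectrum, and prove that it determines the law. Section~\ref{sec:rate} proves \eqref{eq:rate} by a replacement argument. Section~\ref{sec:extensions} contains the extensions.

\medskip
\noindent\textbf{Notation.} The letters $c$ and $C$ stand for positive universal constants. A subscript indicates dependence on a parameter. For a positive semidefinite matrix $M$, $\spec M$ is the decreasing sequence of its eigenvalues, followed by zeros. When $x$ is random, the Gaussian vectors in $W(x)$ are independent of everything else.

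\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
We use the following form of the injectivity of the spherical transform.

\begin{quotedtheorem}[{\cite{Gangolli}, \cite[Chapter~IV]{Helgason}}]
Let $\mu$ be a finite measure on the positive definite $k\times k$ matrices that is invariant under orthogonal conjugation. Then $\mu$ is determined by its image under $(\Delta_1,\dots,\Delta_k)$. The same holds for Hermitian matrices and unitary conjugation.
\end{quotedtheorem}

Indeed, by Harish-Chandra's formula each spherical function is the average over conjugations of a product of powers of the $\Delta_j$. So the image determines the spherical transform of $\mu$, and the inversion formula then determines $\mu$.

We also use two standard inequalities. The $L^p$ norms, $1\le p<\infty$, are equivalent on Gaussian polynomials of bounded degree, with constants independent of the number of variables. The Hoffman--Wielandt inequality states that $\norm{\spec M-\spec M'}_2\le\norm{M-M'}_{\HS}$.

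\subsection{Independent increments}
Let $\nabla_n=\{x\in\nabla:x_1+\dots+x_n=1\}$. For $n\ge2$ and $m=\lfloor n/2\rfloor$, define $\pi_n:\nabla\to\nabla_m\subset\nabla_n$ by
\[
 (\pi_nx)_j=x_j+\frac{1-x_1-\dots-x_m}m,\qquad j\le m.
\]
Then
\begin{equation}\label{eq:pi}
 \norm{\pi_nx-x}_2^2\le\frac2m,\qquad p_2(\pi_nx)\ge\frac2n.
\end{equation}
In particular, $\bigcup_n\nabla_n$ is dense in $\nabla$.

For $x\in\nabla_n$ and $k\le n$, let $\Theta$ be a uniform orthonormal $k$-frame in $\RR^n$, and put
\[
 V_n(x)=n\,\Theta\T\diag(x_1,\dots,x_n)\,\Theta,\qquad
 \varphi^{(n)}_z(x)=\EE F_z(V_n(x)).
\]
It is convenient to allow $n=\infty$, with $\nabla_\infty=\nabla$, $V_\infty=W$ and $1/\infty=0$.

\begin{lemma}\label{lem:product}
Let $k\le\min(n_0,\dots,n_{N-1})$. The vector of leading minors of $y(X)W(x(X))$ has the law of the coordinatewise product of independent copies of the vectors of leading minors of
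\[
 W(\uu_{n_0}),\quad V_{n_0}(x(A_1)),\quad\dots,\quad V_{n_{N-1}}(x(A_N)).
\]
Hence, for $z\in\Zc$ of length $k$,
\begin{equation}\label{eq:product}
 \EE\bigl[y(X)^{\deg z}\varphi_z(x(X))\bigr]
 =\varphi_z(\uu_{n_0})\prod_{i=1}^N\EE\varphi_z^{(n_{i-1})}(x(A_i)).
\end{equation}
For a single factor this reads
\begin{equation}\label{eq:ratio}
 \varphi_z(x)=\varphi_z(\uu_n)\,\varphi^{(n)}_z(x),\qquad x\in\nabla_n.
\end{equation}
\end{lemma}

\begin{proof}
Let $G$ be an independent $n_0\times k$ standard Gaussian matrix. Set $B_0=G/\sqrt{n_0}$ and $B_i=\widetilde A_iB_{i-1}$. Then $B_0\T B_0$ has the law of $W(\uu_{n_0})$. By rotational invariance of $G$, the matrix $B_N\T B_N$ has the law of $y(X)W(x(X))$.

Write $B_{i-1}=\Theta R$, with $\Theta$ an orthonormal frame and $R$ upper triangular, possibly singular. Put $V=(\widetilde A_i\Theta)\T\widetilde A_i\Theta$. Then $B_i\T B_i=R\T VR$, so
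\[
 \Delta_j(B_i\T B_i)=\Delta_j(V)\,\Delta_j(B_{i-1}\T B_{i-1}).
\]
By right invariance, the conditional law of $V$ given $G,A_1,\dots,A_{i-1}$ is the law of $V_{n_{i-1}}(x(A_i))$. This proves the lemma. Since $V_{11}>0$ almost surely, it also shows that $X\ne0$.
\end{proof}

\subsection{Moments and the expansion for one factor}
\begin{lemma}\label{lem:moments}
Let $\max(k,2)\le n\le\infty$ and $x\in\nabla_n$. Put $V=V_n(x)$, $H=V-I_k$ and $v=p_2(x)-1/n$. Then $\EE H=0$ and
\begin{equation}\label{eq:cov}
 \EE[H_{ab}H_{cd}]=\frac{v}{(1-1/n)(1+2/n)}
 \Bigl(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}-\frac2n\delta_{ab}\delta_{cd}\Bigr).
\end{equation}
Moreover, for $p\ge1$ and $0\le s<1/2$,
\begin{equation}\label{eq:moments}
 \norm{H_{ab}}_{L^p}\le C_p\sqrt v,\qquad \EE\bigl[V_{11}^{-s}\bigr]\le C_s.
\end{equation}
\end{lemma}

\begin{proof}
For $n=\infty$ we have $H=\sum_jx_j(g_jg_j\T-I_k)$. Formula \eqref{eq:cov} is immediate, and the first bound in \eqref{eq:moments} follows from the equivalence of norms. The entry $W_{11}$ is a convex combination of $1$ and of $\chi^2_1$ variables, so the second bound follows from convexity of $u\mapsto u^{-s}$.

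Let $n<\infty$. For the mean and covariance we may take $k=n$. Orthogonal invariance shows that the mean is scalar, and that the covariance is a combination of $\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$ and $\delta_{ab}\delta_{cd}$. The identities $\tr H=0$ and $\tr H^2=n^2v$ fix the coefficients.

Next realize the first column of $\Theta$ as $g/\norm g$, with $g$ standard Gaussian in $\RR^n$. Then $S=\norm g^2/n$ has mean one and is independent of $V_{11}$, and
\[
 SH_{11}=\sum_{j\le n}\Bigl(x_j-\frac1n\Bigr)(g_j^2-1),\qquad
 SV_{11}\overset{\mathrm d}=W_{11}(x).
\]
The sum has variance $2v$. Since $\EE S^p\ge1$ and $\EE S^{-s}\ge1$, both bounds follow for the entry $(1,1)$. Invariance and polarization give the first bound for the other entries.
\end{proof}

The errors in the next lemma are proportional to $v$, however small $v$ is. This is what permits an arbitrary number of factors.

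\begin{lemma}\label{lem:expansion}
Let $z\in\Zc$. The functions $\varphi_z$ and $\psi_z$ are continuous on $\nabla$. In the notation of Lemma~\ref{lem:moments},
\begin{align}
 \bigl|\varphi_z^{(n)}(x)-1-vQ(z)\bigr|&\le C_z\,v\,(\sqrt v+1/n),\label{eq:taylor}\\
 \bigl|\varphi_z^{(n)}(x)-1-v\psi_z(x)\bigr|&\le C_z\,v\,n^{-1/3}.\label{eq:uniform}
\end{align}
The constant $C_z$ is locally bounded in $z$.
\end{lemma}

\begin{proof}
Since $2z_1>-1/2$, H\"older's inequality and \eqref{eq:moments} give $\norm{F_z(V)}_{L^2}\le C_z$. The map $x\mapsto W(x)$ is continuous from $\ell^2$ to $L^2$, and $F_z$ is continuous where $\Delta_1>0$. Hence $\varphi_z$ is continuous.

For $\norm H\le1/2$ we have $F_z=\prod_j(\Delta_j/\Delta_{j-1})^{\zeta_j}$, with $\Delta_0=1$, and the Schur complement formula gives
$\Delta_j/\Delta_{j-1}=1+H_{jj}-\sum_{a<j}H_{aj}^2+O(\norm H^3)$. Define $\mathcal R$ by
\[
 F_z(V)=1+\sum_j\zeta_j\Bigl(H_{jj}-\frac12H_{jj}^2-\sum_{a<j}H_{aj}^2\Bigr)
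 +\frac12\Bigl(\sum_j\zeta_jH_{jj}\Bigr)^2+\mathcal R.
\]
Then $\abs{\mathcal R}\le C_z\norm H^3$ when $\norm H\le1/2$. The complementary event has probability at most $C_kv^3$, and $\norm{\mathcal R}_{L^2}\le C_z$. Thus $\EE\abs{\mathcal R}\le C_zv^{3/2}$. Taking expectations with \eqref{eq:cov} proves \eqref{eq:taylor}. The case $n=\infty$ gives
\begin{equation}\label{eq:psi-zero}
 \abs{\psi_z(x)-Q(z)}\le C_z\sqrt{p_2(x)},
\end{equation}
so $\psi_z$ is continuous, also at $\oo$.

If $v\le n^{-2/3}$, then $p_2(x)\le2n^{-2/3}$, and \eqref{eq:uniform} follows from \eqref{eq:taylor} and \eqref{eq:psi-zero}. If $v>n^{-2/3}$, use \eqref{eq:ratio} and $\varphi_z(\uu_n)=1+O_z(1/n)$. They give
\[
 \varphi^{(n)}_z(x)-1=p_2(x)\psi_z(x)+O_z(1/n)=v\psi_z(x)+O_z(1/n),
\]
and in this case $1/n\le vn^{-1/3}$.
\end{proof}

\subsection{Recovering the singular values from a fixed frame}
The next estimate takes the place of the small-ball bound in \cite{HP,Dong}. It does not involve the ambient dimension.

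\begin{lemma}\label{lem:sketch}
For $x\in\nabla$, the $k\times k$ matrix $W=W(x)$ satisfies
\[
 \EE\abs{\frac{\tr W}k-1}+\EE\Bigl\lVert\spec\frac W{\tr W}-x\Bigr\rVert_2\le\frac C{\sqrt k}.
\]
\end{lemma}

\begin{proof}
By continuity we may take $x\in\nabla_n$ with $n$ finite. Then $W=G\T DG$, where $D=\diag(x_1,\dots,x_n)$ and $G$ is an $n\times k$ Gaussian matrix. The matrix $M=D^{1/2}GG\T D^{1/2}/k$ has the same nonzero eigenvalues as $W/k$, and
\[
 \EE\norm{M-D}_{\HS}^2\le\frac2k\sum_{a,b}x_ax_b=\frac2k,\qquad
 \EE(\tr M-1)^2\le\frac2k.
\]
Apply the Hoffman--Wielandt inequality and $\norm{M/\tr M-M}_{\HS}\le\abs{\tr M-1}$.
\end{proof}

Define the rank of $x\in\nabla$ by $r(x)=\min\{n\le\infty:x\in\nabla_n\}$. Almost surely, $\Delta_j(W(x))>0$ if and only if $j\le r(x)$.

\begin{lemma}\label{lem:injective}
Let $(y,x)$ be a random element of $(0,\infty)\times\nabla$.
\begin{enumerate}
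\item[(a)] If the numbers $\EE[y^{\deg z}\varphi_z(x)]$, $z\in\Zc$, are finite, they determine the law of $(y,x)$.
\item[(b)] The numbers $\EE\varphi_z(x)$ with $z\in\Zc$ and $\deg z=0$ determine the law of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the event $\{r(x)\ge k\}$, let $L_k=(\log\Delta_j(yW(x)))_{j\le k}$. For $z_2,\dots,z_k>0$, the numbers in (a) give the Laplace transform, on an open set, of the law of $L_k$ restricted to this event. So these restricted laws are determined for all $k$. Taking marginals, differences and decreasing limits, we obtain the law of $L_k$ on each of the events $\{r(x)=k\}$ and $\{r(x)=\infty\}$.

On $\{r(x)=\infty\}$, the quoted theorem gives the law of the $k\times k$ matrix $yW(x)$ for every $k$. Letting $k\to\infty$ in Lemma~\ref{lem:sketch} gives the law of $(y,x)$ on this event.

On $\{r(x)=k\}$, Lemma~\ref{lem:product} writes $L_k$ as the vector of log-minors of $yV_k(x)$ plus the independent vector of log-minors of $W(\uu_k)$. The ratios $\Delta_j/\Delta_{j-1}$ of $W(\uu_k)$ are independent variables $\chi^2_{k-j+1}/k$. So the characteristic function of the second vector is a product of Gamma functions and has no zeros. Dividing by it and applying the quoted theorem, we obtain the law of $yV_k(x)$. This matrix has eigenvalues $kyx_1,\dots,kyx_k$, which proves (a).

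In (b), take $z_2,\dots,z_k$ small and positive, and $z_1=-\sum_{j\ge2}jz_j$. We obtain the restricted law of $L_k$ modulo the line spanned by $(1,2,\dots,k)$. Equivalently, we obtain the law of the log-minors after the matrix has been scaled to have determinant one. The same argument then gives the laws of the scaled matrices $W(x)$ and $V_k(x)$ on the respective events, and these determine the law of $x$.
\end{proof}

\subsection{Short and long products}
Put $z^*=(-1/5,1/10)$. It has degree zero, and $F_{z^*}=(\Delta_2/\Delta_1^2)^{1/10}$.

\begin{lemma}\label{lem:collapse}
For $2\le n\le\infty$, $x\in\nabla_n$ and $v=p_2(x)-1/n$,
\[
 \varphi^{(n)}_{z^*}(x)\le1-cv,\qquad \varphi_{z^*}(x)\ge c(1-x_1).
\]
\end{lemma}

\begin{proof}
Let the $2\times2$ matrix $V=V_n(x)$ have eigenvalues proportional to $1\pm q$, where $0\le q\le1$. Conditionally on them, $F_{z^*}(V)$ has mean
\[
 h(q)=\frac1{2\pi}\int_0^{2\pi}\Bigl(\frac{\sqrt{1-q^2}}{1+q\cos\vartheta}\Bigr)^{1/5}d\vartheta.
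\]
For $0<q<1$ the expression in parentheses is nonconstant and has mean one, so $h(q)<1$. The function $h$ is continuous, $h(1)=0$, and $h(q)=1-q^2/25+O(q^3)$. Hence $h(q)\le1-cq^2$. Now $q\ge\abs{V_{12}}/\tr V$, and by Cauchy--Schwarz and Lemma~\ref{lem:moments},
\[
 \EE q^2\ge\frac{(\EE V_{12}^2)^2}{\EE[V_{12}^2(\tr V)^2]}\ge cv
\]
when $v>0$. This proves the first bound.

The variable $\Delta_2(W(x))$ is a nonnegative Gaussian polynomial of degree at most four, with mean $1-p_2(x)\ge1-x_1$. By the equivalence of norms and the Paley--Zygmund inequality, it is at least $(1-x_1)/2$ with probability at least a universal $c_0>0$. Also $W_{11}\le2/c_0$ outside an event of probability $c_0/2$. This proves the second bound.
\end{proof}

\begin{proof}[Proof of \eqref{eq:regimes}]
If some $n_i=1$, then $x_1(X)=1$ and the second bound is trivial. Otherwise \eqref{eq:product} and Lemma~\ref{lem:collapse} give
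\[
 c\,\EE[1-x_1(X)]\le\EE\varphi_{z^*}(x(X))\le\prod_i\bigl(1-c\,\EE v(A_i)\bigr)\le e^{-c\tau}.
\]
For the first bound, write $y=y(X)$, $p_2=p_2(x(X))$ and $\delta=\tau+1/n_0$. We may assume $\delta\le1$. By \eqref{eq:cov}, $\EE H_{11}^2\le2v$. Thus \eqref{eq:product} with $z=(1)$ and $z=(2)$ gives $\EE y=1$ and $\EE[y^2(1+2p_2)]\le e^{2\delta}$. Hence $\EE(y-1)^2+2\EE[y^2p_2]\le C\delta$. Finally, $x_1^2\le p_2\le2y^2p_2+2(y-1)^2$.
\end{proof}

\subsection{Completion of proof of Theorem~\ref{thm:main}}\label{sec:completion}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: sufficiency.} The case $\tau\to\infty$ follows from \eqref{eq:regimes}. Suppose that $\varepsilon\to0$ and $\Xi_X\to\Xi$. Put $\Xi_i=\EE[v(A_i)\delta_{x(A_i)}]$ and $w_i=\EE v(A_i)\le\varepsilon$. By \eqref{eq:uniform}, the $i$th factor in \eqref{eq:product} equals
$1+\int\psi_z\,d\Xi_i+O_z(w_i\varepsilon^{1/3})$. Since $\sum_iw_i^2\le\varepsilon\tau\to0$,
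\begin{equation}\label{eq:limit}
 \EE\bigl[y(X)^{\deg z}\varphi_z(x(X))\bigr]\longrightarrow\exp\int\psi_z\,d\Xi,\qquad z\in\Zc.
\end{equation}
For $z=(u)$ the continuous function $\varphi_z$ is positive on $\nabla$. So $\EE y(X)^u$ is bounded for every $u>-1/4$. It follows that $(y(X),x(X))$ is tight in $(0,\infty)\times\nabla$, and that the variables in \eqref{eq:limit} are uniformly integrable. Every limit point therefore satisfies \eqref{eq:LK}. By Lemma~\ref{lem:injective}(a), at most one law does so.

\emph{Step 2: existence and part \textup{(c)}.} Given $\Xi$, take $n\ge\Xi(\nabla)$ and $N=n^2$. Let $\Xi^{(n)}$ be the image of $\Xi$ under $\pi_n$. By \eqref{eq:pi}, the measure
\[
 \frac{\Xi^{(n)}(dx)}{N\,(p_2(x)-1/n)}
\]
has mass at most one. Complete it to a probability measure by an atom at $\uu_n$. Draw $x$ from this measure, and let the factors be independent copies of $\diag(\sqrt{x_1},\dots,\sqrt{x_n})\,O$, with $O$ an independent Haar matrix. Then $\Xi_X=\Xi^{(n)}\to\Xi$ and $\varepsilon\to0$. Step 1 now constructs $\widehat P_\Xi$.

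\emph{Step 3: part \textup{(b)}.} We have $\varphi_{z^*}(\uu_1)=0$, whereas the right side of \eqref{eq:LK} is positive. So $P_\Xi\ne P_\infty$. Suppose that $P_\Xi=P_{\Xi'}$. Then $\int\psi_z\,d\Xi=\int\psi_z\,d\Xi'$ whenever $\deg z=0$. By Lemma~\ref{lem:injective}(b), $P_{t\Xi}=P_{t\Xi'}$ for all $t>0$. Polynomials in $p_2,p_3,\dots$ separate the points of $\nabla$, so they are dense in $C(\nabla)$. It therefore suffices to prove that
\begin{equation}\label{eq:recover}
 \int h\,d\Xi=\lim_{t\downarrow0}\frac1t\int p_2h\,dP_{t\Xi}
\end{equation}
for every monomial $h$ in these functions.

Let $z$ have nonnegative integer entries. By the Cauchy--Binet formula, on each $\nabla_n$ with $n$ finite,
\[
 \varphi_z(x)=\EE\prod_j\Bigl(\sum_{\abs S=j}\det(G_{S,\{1,\dots,j\}})^2\prod_{a\in S}x_a\Bigr)^{z_j},
\]
where $G$ is a Gaussian array. The right side is a homogeneous symmetric function, a zonal polynomial, with lexicographically leading monomial $\prod_jx_j^{\zeta_j}$. Hence those with $\deg z=m$ form a basis of the symmetric functions of degree $m$.

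Let $f=1$ or $f=p_2h$, and let $m$ be at least the degree of $f$. Multiply $f$ by a power of $p_1$, which equals one on $\nabla_n$, and expand in this basis. We get $f=\sum_{\deg z=m}c_z\varphi_z$ on every $\nabla_n$, and by continuity on $\nabla$. In particular $\sum c_z=f(\oo)$ and $\sum c_z\psi_z=(f-f(\oo))/p_2$, where the quotient is extended continuously to $\oo$. Write $\EE_t$ for expectation under $\widehat P_{t\Xi}$. By \eqref{eq:LK},
\[
 \EE_t[y^m]=1+O(t^2),\qquad \EE_t[y^mp_2h]=t\int h\,d\Xi+O(t^2).
\]
The first relation, for $m$ and $2m$, gives $\EE_t(y^m-1)^2=O(t^2)$. Since $0\le p_2h\le1$, the second then gives $\EE_t[p_2h]=O(t)$. By Cauchy--Schwarz, $\EE_t[(y^m-1)p_2h]=O(t^{3/2})$. This proves \eqref{eq:recover}.

\emph{Step 4: necessity.} Suppose that $x(X)$ converges in law. Since $\nabla$ is compact, each subsequence has a further subsequence along which either $\tau\to\infty$ or $\Xi_X$ converges. By Steps 1 and 3, the outcome is the same for all of these subsequences.
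\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universality}]
By Theorem~\ref{thm:main}, (i) means that $\Xi_X(x_1>\delta)\to0$ for every $\delta>0$. We have
\[
 (\delta^2-\varepsilon)\sum_i\Prob(x_1(A_i)>\delta)\le\Xi_X(x_1>\delta)\le\sum_i\Prob(x_1(A_i)>\delta).
\]
By independence, these sums tend to zero for all $\delta$ if and only if (ii) holds.

For (iii), pass to a subsequence with $\Xi_X\to\Xi$. As in Lemma~\ref{lem:product} and Step 1, $\EE\norm{Y\theta}^{2u}\to e^{K(u)}$ for $u>-1/4$, where $K(u)=\int\psi_{(u)}\,d\Xi$. So $\log\norm{Y\theta}^2$ has a limit law, which is Gaussian if and only if $K$ is a quadratic polynomial. For $\Xi=t\delta_{\oo}$ we have $K(u)=tu(u-1)$. In general $\varphi_{(2)}=1+2p_2$ and $\varphi_{(3)}=1+6p_2+8p_3$, so
\[
 K(3)-3K(2)+3K(1)-K(0)=8\int_{x\ne\oo}\frac{p_3}{p_2}\,d\Xi.
\]
If $K$ is quadratic, this vanishes, and $\Xi=t\delta_{\oo}$.
\end{proof}

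\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}
It remains to prove \eqref{eq:rate}. We follow Trotter's operator proof of the central limit theorem~\cite{Trotter}. We may assume $\varepsilon\le1/2$. Fix an integer $k\le1/\varepsilon$, so that $k\le n_{i-1}$ for all $i$.

\subsection{Commuting operators}
Let $\mathcal D$ be the set of positive semidefinite $k\times k$ matrices of trace one. Let $\mathcal C$ be the space of continuous functions on $\mathcal D$ that are invariant under orthogonal conjugation, with the supremum norm. A nonzero positive semidefinite random matrix $V$ with a conjugation invariant law defines a contraction of $\mathcal C$:
\[
 T_V\Phi(\rho)=\EE\,\Phi\Bigl(\frac{\rho^{1/2}V\rho^{1/2}}{\tr(\rho V)}\Bigr).
\]
For independent $V$ and $V'$, the polar decomposition of $V^{1/2}\rho^{1/2}$ shows that $T_VT_{V'}=T_{V^{1/2}V'V^{1/2}}$. The matrices $V^{1/2}V'V^{1/2}$ and $V'^{1/2}VV'^{1/2}$ have invariant laws and equal eigenvalues, so they have the same law. Hence all these operators commute.

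Write $T^{(n)}_x=T_{V_n(x)}$, $T_x=T_{W(x)}$ and $U_i=\EE T^{(n_{i-1})}_{x(A_i)}$. For $\Phi\in\mathcal C$, the function $T_x\Phi(\rho)$ is jointly continuous in $(x,\rho)$. The proof of Lemma~\ref{lem:product}, with the polar decomposition in place of QR, gives
\begin{equation}\label{eq:operator-product}
 \EE T_{x(X)}=T_{\uu_{n_0}}U_1\cdots U_N,\qquad T_x=T_{\uu_n}T_x^{(n)}\quad(x\in\nabla_n).
\end{equation}
Put $S_\Xi=\int T_x\,P_\Xi(dx)$. For the products built in Step 2 of Section~\ref{sec:completion}, all the $U_i$ equal one operator $U$. By \eqref{eq:operator-product} and Theorem~\ref{thm:main}, $U^N\to S_\Xi$ strongly. Multiplying two independent such products shows that
\begin{equation}\label{eq:semigroup}
 S_{\Xi+\Xi'}=S_\Xi S_{\Xi'}.
\end{equation}

\subsection{Replacement of one factor}
Let $F$ be a conjugation invariant function on the symmetric $k\times k$ matrices. Assume that $F$ and its derivatives of order at most three are bounded by $M$, with respect to the Hilbert--Schmidt norm. For $x\ne\oo$, put $\Lc_x=(T_x-I)/p_2(x)$.

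\begin{lemma}\label{lem:operator}
The map $x\mapsto\Lc_xF\in\mathcal C$ extends continuously to $\oo$. With $v=p_2(x)-1/n$, $\Lc_\Xi F=\int\Lc_xF\,\Xi(dx)$ and $w=\Xi(\nabla)\le1$, we have
\begin{align}
 \norm{T^{(n)}_xF-F-v\Lc_xF}&\le CMv\,n^{-1/3},\qquad x\in\nabla_n,\ n\ge\max(k,2),\label{eq:op1}\\
 \norm{S_\Xi F-F-\Lc_\Xi F}&\le CMw^{4/3}.\label{eq:op2}
\end{align}
\end{lemma}

\begin{proof}
We may take $\rho$ diagonal. Let $H=V_n(x)-I_k$ and $K=\rho^{1/2}H\rho^{1/2}$. Then
$\norm K_{\HS}^2=\sum_{a,b}\rho_a\rho_bH_{ab}^2$ and $\tr K=\sum_a\rho_aH_{aa}$. By \eqref{eq:moments}, the variable $\eta=\norm K_{\HS}+\abs{\tr K}$ satisfies $\norm\eta_{L^p}\le C_p\sqrt v$, uniformly in $k$.

Expand $F((\rho+K)/(1+\tr K))$ to second order in $(K,\tr K)$. The remainder is at most $CM\eta^3$. This follows from Taylor's theorem if $\eta\le1/2$, and from bounding each term separately otherwise. The linear term has mean zero. By \eqref{eq:cov}, the quadratic term has mean $v\Lc_{\oo}F(\rho)+O(Mv/n)$, where $\Lc_{\oo}F$ is a function that is bounded by $CM$ and does not depend on $x$ or $n$. Thus
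\[
 \norm{T^{(n)}_xF-F-v\Lc_{\oo}F}\le CMv(\sqrt v+1/n),\qquad
 \norm{\Lc_xF-\Lc_{\oo}F}\le CM\sqrt{p_2(x)}.
\]
This proves continuity, the bound $\norm{\Lc_xF}\le CM$, and \eqref{eq:op1} for $v\le n^{-2/3}$. For larger $v$, use \eqref{eq:operator-product} and commutativity:
\[
 \norm{T_xF-T^{(n)}_xF}\le\norm{T_{\uu_n}F-F}\le CM/n.
\]
Then conclude as in Lemma~\ref{lem:expansion}.

For \eqref{eq:op2}, take the operators $U$ with $U^N\to S_\Xi$. By \eqref{eq:op1}, $N(U-I)F\to\Lc_\Xi F$ and $N\norm{(U-I)F}\le CMw$. Therefore
\[
 S_\Xi F-F-\Lc_\Xi F=\lim\frac1N\sum_{j=0}^{N-1}(U^j-I)\Lc_\Xi F.
\]
Assume $w>0$ and let $m=\lceil w^{-2/3}\rceil$. Obtain $\Xi'$ from $\Xi$ by moving the mass of $\{p_2<1/m\}$ to $\uu_m$. Then $\norm{\Lc_\Xi F-\Lc_{\Xi'}F}\le CMwm^{-1/2}$. The operator $\Lc_{\Xi'}$ has norm at most $2mw$ and commutes with $U$, so
\[
 \norm{(U^j-I)\Lc_{\Xi'}F}\le2mw\,\norm{(U^j-I)F}\le CMmw^2.
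\]
Both errors are at most $CMw^{4/3}$.
\end{proof}

\subsection{Completion of proof of Theorem~\ref{thm:rate}}
Let $f$ be $1$-Lipschitz on $\nabla$, with $f(\oo)=0$. The function $\rho\mapsto f(\spec\rho)$ is $1$-Lipschitz on $\mathcal D$. Compose it with the nearest point projection onto the convex set $\mathcal D$. Then convolve with the isotropic Gaussian law on symmetric matrices that has variance $k^{-3}$ in each orthonormal coordinate. The resulting function $F$ is invariant and satisfies the hypothesis above with $M=Ck^3$. On $\mathcal D$ it differs from $f\circ\spec$ by at most $k^{-1/2}$. By Lemma~\ref{lem:sketch},
\begin{equation}\label{eq:smooth}
 \abs{T_xF(I_k/k)-f(x)}\le Ck^{-1/2},\qquad x\in\nabla.
\end{equation}

Let $\Xi_i$ and $w_i$ be as in Step 1 of Section~\ref{sec:completion}. Lemma~\ref{lem:operator} gives $\norm{U_iF-S_{\Xi_i}F}\le Ck^3w_i\varepsilon^{1/3}$. All the operators are commuting contractions. So \eqref{eq:operator-product}, \eqref{eq:semigroup} and telescoping give
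\[
 \norm{\EE T_{x(X)}F-S_{\Xi_X}F}
 \le\norm{T_{\uu_{n_0}}F-F}+\sum_i\norm{U_iF-S_{\Xi_i}F}
 \le Ck^3(1+\tau)\varepsilon^{1/3}.
\]
Evaluate at $I_k/k$, use \eqref{eq:smooth}, and take $k=\lfloor\varepsilon^{-2/21}\rfloor$. We obtain
\[
 d\bigl(x(X),P_{\Xi_X}\bigr)\le C(1+\tau)\varepsilon^{1/21}.
\]
This proves \eqref{eq:rate} if $\tau\le c^{-1}\log(1/\varepsilon)$. By Theorem~\ref{thm:main}(c), the second bound in \eqref{eq:regimes} also holds under $P_{\Xi_X}$. Since $\norm{x-\uu_1}_2\le2(1-x_1)$, for larger $\tau$ both laws are within $C\varepsilon$ of $P_\infty$. \qed

\section{Extensions of the main theorem}\label{sec:extensions}
\subsection{Independent diagonal entries}
Let $\xi>0$ be a nonconstant random variable with $\EE\xi=1$. Take $A_i=D_iO_i$ of size $n\times n$, where the $O_i$ are Haar matrices, the diagonal matrices $D_i^2$ have copies of $\xi$ as entries, and all these variables are independent. Such products model the Jacobians of deep networks with orthogonal weights~\cite{PSG}. For $1\le\alpha<2$, let $\Xi_\alpha$ be the law of $(B,0,0,\dots)$ with $B\sim\operatorname{Beta}(2-\alpha,\alpha)$. Put $\Xi_2=\delta_{\oo}$.

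\begin{theorem}[Stable classes]\label{thm:gains}
Let $n\to\infty$, and let $N=N(n)$ be such that $\tau\to t\in(0,\infty)$. Then $x(X)$ converges in law if and only if $\xi$ is in the domain of attraction of a stable law of some index $\alpha\in[1,2]$. The limit is $P_{t\Xi_\alpha}$. If $\alpha<2$, then $N$ is of order $1/(n\Prob(\xi>n))$.
\end{theorem}

\begin{proof}
The sequence $x=x(A_1)$ is the rearrangement of $b_j=\xi_j/S$, where $S=\xi_1+\dots+\xi_n$. Since the mean is finite, $S/n\to1$ and $\max_j\xi_j/n\to0$ almost surely. Thus $\varepsilon\to0$. Since $\xi>0$, the event $S-\xi_1<n/2$ has exponentially small probability. Also $nv(A_1)\to\operatorname{Var}\xi\in(0,\infty]$ almost surely.

If the variance is finite, Fatou's lemma gives $N=O(n)$. Moreover
\[
 \Prob(x_1>\delta)\le\Prob(S<n/2)+n\Prob(\xi>\delta n/2)=o(1/n),
\]
and Corollary~\ref{cor:universality} applies.

If the variance is infinite, Fatou's lemma gives $N=o(n)$, so we may replace $v$ by $p_2$ in $\Xi_X$. Put $B_n=\xi_1/(\xi_1+n)$. The ratio $b_1/B_n$ lies between $1$ and $n/(S-\xi_1)$, and $\sum_{j\ge2}b_j^2\le\max_{j\ge2}\xi_j/(S-\xi_1)$. These bounds are independent of $\xi_1$. Since $\EE B_n^2$ is at least of order $n^{-2}$, the exponentially rare event is harmless. For continuous $h$ we get
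\[
 \EE[p_2(x)h(x)]=n\EE[b_1^2h(x)]=n\EE[B_n^2h(B_n,0,\dots)]+o(n\EE B_n^2).
\]
Use the coordinate $u=b/(1-b)$, which takes $B_n$ to $\xi_1/n$. Then $\Xi_X$ converges if and only if the probability measures
\[
 M_n(du)\propto\frac{u^2}{(1+u)^2}\,\Prob(\xi/n\in du)
\]
converge on $[0,\infty]$. Put $R(s)=s^2\Prob(\xi>s)/\EE[\xi^2;\xi\le s]$. Then
\[
 R(sn)=\frac{s^2\int_{u>s}(1+1/u)^2\,dM_n}{\int_{u\le s}(1+u)^2\,dM_n}.
\]
If $M_n$ converges, apply this formula with $s=s_n$ tending to a point that is not an atom of the limit. It shows that $R$ has a limit in $[0,\infty]$ at infinity. Write that limit as $(2-\alpha)/\alpha$. By \cite[Section~VIII.9, Theorem~2]{Feller}, either $\alpha=2$ and $\EE[\xi^2;\xi\le s]$ varies slowly, or $\alpha<2$ and $\Prob(\xi>s)$ varies regularly with index $-\alpha$. The finite mean forces $\alpha\ge1$, and these are the conditions for attraction to a stable law.

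Conversely, under these conditions the same theorem shows that $M_n\to\delta_0$ if $\alpha=2$. If $\alpha<2$, it shows that $\EE B_n^2$ is of order $\Prob(\xi>n)$, and that $M_n$ tends to the law with density proportional to $u^{1-\alpha}(1+u)^{-2}$. In the coordinate $b$, this is $\operatorname{Beta}(2-\alpha,\alpha)$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{Factors with deterministic singular values}
We now drop the assumption that the factors are negligible.

\begin{theorem}\label{thm:fixed}
Consider sequences of products in which every $x(A_i)$ is deterministic and $\min_in_i\to\infty$. The limit laws of $x(X)$ are exactly those given by
\begin{equation}\label{eq:fixed}
 \EE\varphi_z(x)=e^{tQ(z)}\prod_{l\ge1}\varphi_z(x^{(l)}),\qquad z\in\Zc,\ \deg z=0,
\end{equation}
where $t\ge0$, $x^{(l)}\in\nabla$ and $\sum_lp_2(x^{(l)})<\infty$.
\end{theorem}

\begin{proof}
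By compactness and Lemma~\ref{lem:injective}(b), convergence in law is equivalent to convergence of $\EE\varphi_z(x(X))$ for all $z$ of degree zero. The case $\tau\to\infty$ gives \eqref{eq:fixed} with $x^{(1)}=\uu_1$.

Otherwise, list the factors in decreasing order of $v(A_i)$, adding large Haar factors if necessary. Along a subsequence, $\tau$ has a finite limit and the spectrum of the $l$th factor tends to some $x^{(l)}$, for each $l$. By Fatou's lemma, $t=\lim\tau-\sum_lp_2(x^{(l)})\ge0$. By \eqref{eq:ratio}, the first $L$ factors contribute $\prod_{l\le L}\varphi_z(x^{(l)})+o(1)$ to \eqref{eq:product}. The others have $v\le\tau/L$. By \eqref{eq:taylor}, for large $L$ they contribute
\[
 \exp\Bigl(Q(z)\Bigl(t+\sum_{l>L}p_2(x^{(l)})\Bigr)+O(L^{-1/2})+o(1)\Bigr).
\]
Letting $L\to\infty$ gives \eqref{eq:fixed}.

Conversely, let $n$ be even. Use $\lfloor tn\rfloor$ square factors with spectrum $\uu_{n/2}$, each of which has $v=1/n$. Add factors with spectra $\pi_nx^{(l)}$ for $l\le L_n$. If $L_n\to\infty$ slowly enough, the same calculation gives \eqref{eq:fixed}.
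\end{proof}

In contrast with Theorem~\ref{thm:main}, we do not claim that the parameters in \eqref{eq:fixed} are unique.

\subsection{Rectangular truncated Haar products}
We return to the model of \cite[Section~3]{Dong}. Let $A_i$ be the upper-left $n_i\times n_{i-1}$ block of a Haar matrix in $\mathrm O(n_i+l_i)$, where $l_i\ge1$ and $n_{i-1}\le n_i+l_i$. We assume $n_i\ge2$ for all $i$, since otherwise $x(X)=\uu_1$. The dimensions need not tend to infinity. For $r\ge2$, put
\[
 m_r=\mathbf 1_{\{n_0\le r\}}+\#\{1\le i\le N:n_i\le r<n_i+l_i\},
\]
and let
\[
 \sigma=\sum_{r\ge2}\frac{m_r}{r(r+1)}=\frac1{n_0}+\sum_{i=1}^N\frac{l_i}{n_i(n_i+l_i)}.
\]
The last sum is the parameter that controls the Gaussian approximation in \cite{Dong}. The constraint $n_{i-1}\le n_i+l_i$ implies that $m_r\ge1$ exactly when $r\ge\min_in_i$.

\begin{theorem}[Truncated Haar products]\label{thm:truncated}
Along any sequence of such products, $x(X)$ converges in law if and only if either $\sigma\to\infty$, or $\sigma$ and every $m_r$ have finite limits. In the first case the limit is $P_\infty$. In the second case the limit is not $P_\infty$. It determines, and is determined by, the numbers
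\[
 \bar m_r=\lim m_r,\qquad t=\lim\sigma-\sum_{r\ge2}\frac{\bar m_r}{r(r+1)}.
\]
The parameters that occur are all $t\ge0$ and all nonnegative integers $\bar m_r$ such that $\sum_r\bar m_r/r^2<\infty$ and such that $\bar m_r\ge1$ implies $\bar m_{r+1}\ge1$.
\end{theorem}

\begin{proof}
Let $z$ have degree zero, length $k\ge2$ and $z_k>0$. If $k>\min_in_i$, then $\varphi_z(x(X))=0$. Otherwise, for a fixed $k$-frame $\Theta$, the matrix $A_i\Theta$ consists of $n_i$ rows of a uniform frame in $\RR^{n_i+l_i}$. Since $F_z$ is scale invariant, the $i$th factor in \eqref{eq:product} equals $\varphi^{(n_i+l_i)}_z(\uu_{n_i})$. By \eqref{eq:ratio} and telescoping,
\begin{equation}\label{eq:truncated}
 \EE\varphi_z(x(X))=\prod_{r\ge k}\gamma_r(z)^{m_r},\qquad
 \gamma_r(z)=\frac{\varphi_z(\uu_r)}{\varphi_z(\uu_{r+1})}=\varphi_z^{(r+1)}(\uu_r).
\end{equation}
Lemma~\ref{lem:collapse} bounds this by $e^{-c\sigma}$ for $z=z^*$, which settles the case $\sigma\to\infty$.

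By \eqref{eq:taylor}, $\log\gamma_r(z)=Q(z)/(r(r+1))+O_z(r^{-3})$. So in the second case the transform tends to $e^{tQ(z)}\prod_r\gamma_r(z)^{\bar m_r}$ if $\bar m_r=0$ for all $r<k$, and to zero otherwise. By Lemma~\ref{lem:injective}(b), $x(X)$ converges to a law that depends only on $(t,\bar m)$. The limit of the transform is positive at $z^*$, so this law is not $P_\infty$.

To recover the parameters, take $z=(-2a,a)$ with $0<a<1/8$. The variables $\Delta_1$ and $\Delta_2/\Delta_1$ of $W(\uu_r)$ are independent, with laws $\chi^2_r/r$ and $\chi^2_{r-1}/r$. Hence
\[
 \gamma_r=\frac{\Gamma(\frac{r+1}2)\,\Gamma(\frac r2-a)\,\Gamma(\frac{r-1}2+a)}
 {\Gamma(\frac{r-1}2)\,\Gamma(\frac{r+1}2-a)\,\Gamma(\frac r2+a)}.
\]
By Stirling's formula, $\gamma_r=1+O(r^{-2})$ locally uniformly in $a\in\mathbb C$. Thus $e^{t(2a^2-a)}\prod_r\gamma_r^{\bar m_r}$ extends to a meromorphic function, which is determined by the limit law. At $a=r/2$ the factor $\gamma_r$ has a simple pole, while all later factors are finite and nonzero. This determines $\bar m_2,\bar m_3,\dots$ successively, and then $t$. Necessity of the convergence conditions now follows by passing to subsequences.

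The stated restrictions on the parameters pass to the limit. To realize admissible parameters, take all $l_i=1$ and $n_0=R\to\infty$. Use $\lfloor tR^2\rfloor+1$ factors with $n_i=R$, followed by $\bar m_r$ factors with $n_i=r$ for $r=R-1,\dots,2$.
\end{proof}

\subsection{Missing mass and eigenvalues}
The coordinates of $x(X)$ sum to one, but in the limit some mass may be lost to the small singular values. The criterion for this is the same as the criterion for dust in a coalescent~\cite{Sch00}. Put
\[
 J(\Xi)=\int_\nabla\frac{1-x_0}{p_2(x)}\,\Xi(dx),
\]
where the integrand is $+\infty$ at $\oo$.

\begin{proposition}\label{prop:dust}
Under $\widehat P_\Xi$ we have $\EE[yx_0]=e^{-J(\Xi)}$. Thus $\sum_jx_j=1$ almost surely if and only if $J(\Xi)=\infty$. If in addition $\Xi$ gives no mass to sequences of finite rank, then all $x_j$ are almost surely positive.
\end{proposition}

Both conditions hold for $t\Xi_\alpha$, where $t>0$ and $1\le\alpha\le2$. In these classes, the centered exponents $\log(y(X)x_j(X))$ in \eqref{eq:exponents} therefore converge jointly to finite limits.

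\begin{proof}
Let $q_k(x)=\EE\Delta_k(W(x))$. This is the probability that $k$ independent samples are distinct, when they are drawn from a law with atoms $x_1,x_2,\dots$ and a nonatomic part of mass $x_0$. Indeed, on $\nabla_n$ this follows from the Cauchy--Binet formula, and both sides are polynomials in $p_2,p_3,\dots$. If the samples are distinct, at most $L$ of them fall on the first $L$ atoms. Hence $\limsup_kq_k^{1/k}\le1-x_1-\dots-x_L$ for every $L$. Since also $W(x)\ge x_0I_k$, the choice $z=(0,\dots,0,1/k)$ gives
\begin{equation}\label{eq:dust}
 x_0\le\varphi_z(x)\le q_k(x)^{1/k}\longrightarrow x_0.
\end{equation}
So $-\psi_z$ is nonnegative, is bounded by $(1-x_0)/p_2$, and converges to this bound. This holds at $\oo$ too, where $-Q(z)=(k+1)/2-1/k$. By Fatou's lemma, $-\int\psi_z\,d\Xi\to J(\Xi)$. Since $\deg z=1$, \eqref{eq:LK} gives the first assertion.

Next fix $k$ and let $z=(0,\dots,0,s)$ with $s\downarrow0$. Then $\varphi_z\to\mathbf 1_{\{r(x)\ge k\}}$, and $\psi_z$ stays bounded. If $\Xi$ gives no mass to finite ranks, \eqref{eq:LK} yields $\Prob(r(x)\ge k)=1$. Together with $x_0=0$, this gives the last assertion.
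\end{proof}

When no mass is lost, the eigenvalues converge jointly with the singular values.

\begin{corollary}\label{cor:eigenvalues}
Suppose that $n_N=n_0$, $\varepsilon\to0$, $\Xi_X\to\Xi$ and $J(\Xi)=\infty$. Then, jointly with $(y(X),x(X))$, the polynomial $\det(I-wY)$ converges in law, locally uniformly in $w\in\mathbb C$, to the entire function
\[
 \sum_{k\ge0}(-w)^k\sum_{\abs S=k}\det(G_{S,S})\prod_{j\in S}\sqrt{yx_j}.
\]
Here $(y,x)$ has law $\widehat P_\Xi$, $G$ is an independent infinite Gaussian array, and the inner sums converge in $L^2$ given $(y,x)$.
\end{corollary}

\begin{proof}
Put $n=n_0$. By Skorokhod's theorem and conditioning, we may treat $(y(X),x(X))$ as a deterministic sequence $(y',x')\to(y,x)$ with $x_0=0$. Then $x'\to x$ in $\ell^1$. By right invariance, the eigenvalues of $Y$ have the law of those of $\diag(\sqrt{ny'x'_j})\,O$, with $O$ a Haar matrix.

Changing the signs of rows shows that distinct principal minors of $O$ are orthogonal in $L^2$. Those of order $k$ have second moment $\binom nk^{-1}$. So in the $k$th coefficient, the terms with $S\not\subset\{1,\dots,L\}$ have total second moment at most $C_ky'^k\sum_{j>L}x'_j$. A fixed corner of $\sqrt n\,O$ converges to a Gaussian matrix. Hence the coefficients converge jointly.

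The $k$th coefficient has second moment $(ny')^ke_k(x')/\binom nk$, where $e_k$ is the elementary symmetric polynomial. By Maclaurin's inequality, its $k$th root is nonincreasing in $k$. For fixed $k$ this root tends to $yq_k(x)^{1/k}$, which is arbitrarily small for large $k$ by \eqref{eq:dust}. The tails of the series are therefore uniformly small on every disc.
\end{proof}

\subsection{Unitarily invariant factors}\label{sec:complex}
Theorems~\ref{thm:main} and~\ref{thm:rate} and Corollary~\ref{cor:universality} also hold for complex right unitarily invariant factors. One takes standard complex Gaussian vectors and conjugate transposes in \eqref{eq:characters}, and sets
\[
 Q(z)=\frac12\sum_j\zeta_j(\zeta_j-2j+1).
\]
Three calculations change. Formula \eqref{eq:cov} becomes
\[
 \EE[H_{ab}H_{cd}]=\frac v{1-1/n^2}\Bigl(\delta_{ad}\delta_{bc}-\frac1n\delta_{ab}\delta_{cd}\Bigr),
\]
which gives the new $Q$. In Lemma~\ref{lem:collapse}, $\cos\vartheta$ is replaced by a uniform variable $U$ on $[-1,1]$. One then uses $\EE[(1-q^2)/(1+qU)^2]=1$ and $h(q)=1-3q^2/50+O(q^3)$. Finally, $\varphi_{(2)}=1+p_2$ and $\varphi_{(3)}=1+3p_2+2p_3$. The rest of the proofs is unchanged. Complex Gaussian factors satisfy condition (ii) of Corollary~\ref{cor:universality}. So, up to centering, the points $\log(yx_j)$ for $\Xi=t\delta_{\oo}$ form the critical edge process of \cite{LWW,Ahn}.

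\end{document}
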